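# A Threshold Proof of the Feasibility Criterion for Sequential Sampling of Zero–One Tables

Claude

*Autonomous unpublished manuscript*

Chen, Diaconis, Holmes, and Liu showed that when some components of a nonincreasing integer vector are lowered by 1, majorization of the result by another nonincreasing integer vector can be checked without sorting again. This theorem keeps their sampler for zero–one tables from reaching a dead end. This note proves it with one chain of three inequalities, using no auxiliary lemma, induction, or case analysis. The same argument allows the components to be lowered by any amounts between 0 and 1, and it needs at most one partial-sum inequality for each distinct component of the majorizing vector. The Gale–Ryser theorem and the description of all feasible first columns follow in a few lines each.

KEY WORDS: Gale–Ryser theorem; Majorization; Sequential importance sampling; Zero–one table.

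## 1. INTRODUCTION

### 1.1 A Column That Cannot Be Completed

Chen, Diaconis, Holmes, and Liu (2005), henceforth CDHL, generate zero–one tables with prescribed margins one column at a time. One of their examples has row sums $(4,4,2,1)$ and column sums $(3,3,3,1,1)$. The first column $(1,0,1,1)^T$ has the right sum, but no table begins with it. It leaves the row sums $(3,4,1,0)$, so the first two rows need seven more 1's. The remaining columns can give any two rows at most $2+2+1+1=6$.

The theorem of Gale (1957) and Ryser (1957) says that shortages of this kind are the only obstruction. Applying it requires the remaining row sums in decreasing order, however, and that order depends on the column about to be drawn. A sampler needs conditions that can be written down before the draw.

### 1.2 Problem Formulation

Theorem 2 of CDHL shows that the order of the rows before the draw can be used instead. I take this as the main theorem of their article, because it supplies the guarantee that every sampled table is valid. The problem is to prove it as simply as possible. Their other theorem is a direct count, recorded in Section 4.3.

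The original proof divides the rows into blocks with equal sums and sorts each block by adjacent switches. It checks in two cases, one by contradiction, that each switch preserves the hypothesis. Harrison and Miller (2013) rely on the result and refer to CDHL for its proof. Sun, Hao, Fu, and Jiang (2026) give a different feasibility condition, in terms of groups of equal degrees.

The closest short argument that I know is due to Miller (2013). His lemma on "almost concave" integer sequences yields a related result of Fulkerson and Ryser (1962), and it can be adapted to the present theorem (see Sec. 5). I also recall related lemmas on "nearly" monotone vectors in Brualdi (2006) and Brualdi and Kiernan (2009), although I have not rechecked those texts.

The proof here subtracts a threshold from every component. This device is classical. It underlies the characterization of majorization by the sums $\sum_i\max(x_i-t,0)$ (Hardy, Littlewood, and Pólya 1929; Marshall and Olkin 1979, chap. 4). The contribution of this note is the observation that, at an integer threshold, the old order still separates the large components from the small ones. No outside result is assumed in any proof.

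Section 2 states the theorem, and Section 3 identifies the integer vectors for which sorting can be skipped. Section 4 gives the applications to tables, and Section 5 compares the proofs. The two theorems are proved in the appendixes.

## 2. MAJORIZATION WITHOUT SORTING

*Definition 1.* Let $\mathbf{x},\mathbf{a}\in\mathbb{R}^m$, with $a_1\ge\cdots\ge a_m$. Then $\mathbf{x}$ is *majorized* by $\mathbf{a}$, written $\mathbf{x}\prec\mathbf{a}$, if the two vectors have the same total and

$$\sum_{i\in S}x_i\le\sum_{i=1}^{|S|}a_i\qquad\text{for every nonempty }S\subseteq\{1,\ldots,m\}.\tag{1}$$

This is the usual definition, because among sets of size $k$ the left side is greatest when $S$ indexes the $k$ largest components. Taking only the sets $S=\{1,\ldots,p\}$ gives the necessary condition

$$\sum_{i=1}^{p}x_i\le\sum_{i=1}^{p}a_i\quad(0\le p\le m),\qquad\sum_{i=1}^{m}x_i=\sum_{i=1}^{m}a_i,\tag{2}$$

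where an empty sum is 0.

*Theorem 1.* Let $a_1\ge\cdots\ge a_m$ and $b_1\ge\cdots\ge b_m$ be integers, and let $\mathbf{x}\in\mathbb{R}^m$ satisfy $b_i-1\le x_i\le b_i$ for all $i$. If (2) holds, then $\mathbf{x}\prec\mathbf{a}$. Apart from the equality of totals, (2) is needed only at the indices

$$p=\#\{i:b_i>a_k\},\qquad k=1,\ldots,m.\tag{3}$$

Appendix A contains the proof. Theorem 2 of CDHL is the special case in which $\mathbf{a}$ and $\mathbf{b}$ are nonnegative and $\mathbf{x}$ is obtained by subtracting 1 from some nonzero components of $\mathbf{b}$. In their notation, $\mathbf{a}=\mathbf{a}'$ and $\mathbf{x}=\mathbf{b}'$.

## 3. THE LIMITS OF THE UNSORTED TEST

The integrality of $\mathbf{a}$ cannot be dropped. With $\mathbf{a}=(\frac12,\frac12)$, $\mathbf{b}=(1,1)$, and $\mathbf{x}=(0,1)$, condition (2) holds and (1) fails. Among integer vectors $\mathbf{x}$, Theorem 1 covers all those for which the unsorted test is always reliable.

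*Theorem 2.* For $\mathbf{x}\in\mathbb{Z}^m$, the following are equivalent:

a. $x_j\le x_i+1$ whenever $i<j$.

b. There are integers $b_1\ge\cdots\ge b_m$ with $b_i-1\le x_i\le b_i$ for all $i$.

c. Every nonincreasing $\mathbf{a}\in\mathbb{Z}^m$ that satisfies (2) majorizes $\mathbf{x}$.

This is proved in Appendix B and is not used elsewhere. Miller (2013) calls vectors with property (a) almost nonincreasing.

## 4. APPLICATIONS TO ZERO–ONE TABLES

Let $\mathbf{r}\in\mathbb{Z}^m$ and $\mathbf{c}\in\{0,\ldots,m\}^n$. Write $\Sigma_{\mathbf{rc}}$ for the set, possibly empty, of zero–one tables with these row and column sums.

*Definition 2.* The *conjugate* of $\mathbf{c}$ is the nonincreasing vector $\mathbf{c}^*$ with components $c_i^*=\#\{j:c_j\ge i\}$, $i=1,\ldots,m$.

Counting the pairs $(i,j)$ with $1\le i\le\min(k,c_j)$ in two ways gives $\sum_{i=1}^k c_i^*=\sum_{j=1}^n\min(k,c_j)$.

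### 4.1 Existence of a Table

CDHL combine their theorem with the Gale–Ryser theorem, which they quote. That result itself follows from Theorem 1 and the classical rule of putting the 1's of a column in the rows with the largest sums. (See Krause 1996 for another short proof.)

*Corollary 1* (Gale 1957; Ryser 1957). $\Sigma_{\mathbf{rc}}$ is nonempty if and only if $\mathbf{r}\prec\mathbf{c}^*$.

*Proof.* In a table, column $j$ contributes at most $\min(k,c_j)$ to any $k$ rows, with equality when $k=m$. Summing over $j$ gives $\mathbf{r}\prec\mathbf{c}^*$.

For the converse, use induction on $n$. If $n=0$, then $\mathbf{r}\prec\mathbf{0}$ forces $\mathbf{r}=\mathbf{0}$, and the table with no columns serves. For $n\ge1$, order the rows so that $\mathbf{r}$ is nonincreasing, and let $\mathbf{z}$ have 1's in its first $c_1$ positions and 0's elsewhere. The conjugate of $(c_2,\ldots,c_n)$ is $\mathbf{c}^*-\mathbf{z}$. The pair $\mathbf{r},\mathbf{c}^*$ satisfies (2), and hence so does the pair $\mathbf{r}-\mathbf{z},\mathbf{c}^*-\mathbf{z}$. Theorem 1 with $\mathbf{b}=\mathbf{r}$ gives $\mathbf{r}-\mathbf{z}\prec\mathbf{c}^*-\mathbf{z}$. By induction, there is a table with margins $\mathbf{r}-\mathbf{z}$ and $(c_2,\ldots,c_n)$. Attach $\mathbf{z}$ as its first column. ∎

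### 4.2 Feasible First Columns

*Corollary 2* (CDHL, Sec. 4). Suppose that $n\ge1$, $r_1\ge\cdots\ge r_m$, and $\sum_i r_i=\sum_j c_j$. Let $\mathbf{a}$ be the conjugate of $(c_2,\ldots,c_n)$. A vector $\mathbf{z}\in\{0,1\}^m$ with sum $c_1$ is the first column of a table in $\Sigma_{\mathbf{rc}}$ if and only if

$$\sum_{i=1}^p z_i\ge\sum_{i=1}^p(r_i-a_i),\qquad p=1,\ldots,m-1.\tag{4}$$

*Proof.* By Corollary 1, the other columns can be filled in exactly when $\mathbf{r}-\mathbf{z}\prec\mathbf{a}$. By Theorem 1 with $\mathbf{b}=\mathbf{r}$, this is equivalent to (2) for $\mathbf{x}=\mathbf{r}-\mathbf{z}$. Both totals equal $c_2+\cdots+c_n$, and the remaining inequalities are (4). ∎

Suppose that a sampler starts from feasible margins, orders the current row sums before each draw, and gives positive probability to exactly the columns described in Corollary 2. Then it always finishes, and it can produce every table in $\Sigma_{\mathbf{rc}}$.

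By (3), it suffices to impose (4) at the indices $p=\#\{i:r_i>a_k\}$. Reductions of this kind are familiar for degree sequences (see Miller 2013). In the example of Section 1.1, $\mathbf{a}=(4,2,2,0)$, so the indices are $p=0,2,4$. The first and last impose nothing, and the one remaining condition is $z_1+z_2\ge2$. The feasible first columns are therefore $(1,1,1,0)^T$ and $(1,1,0,1)^T$.

### 4.3 The Distribution of the First Column

For completeness, here is Theorem 1 of CDHL, with their argument written as a count. Suppose that $0\le r_i\le n$. The number of $m\times n$ zero–one tables with row sums $\mathbf{r}$ and first column $\mathbf{z}$ is

$$\prod_{i=1}^m\binom{n-1}{r_i-z_i}=\prod_{i=1}^m\binom{n}{r_i}\Big(\frac{r_i}{n}\Big)^{z_i}\Big(1-\frac{r_i}{n}\Big)^{1-z_i}.$$

Hence, in a uniform table with only $\mathbf{r}$ and $c_1$ prescribed, the first column has the law of independent Bernoulli$(r_i/n)$ variables conditioned to sum to $c_1$.

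## 5. DISCUSSION

The proof of CDHL and the one obtainable from Miller (2013) both pass through the sorted version of $\mathbf{x}$. CDHL reach it one switch at a time. With Miller's method, one would sort within each block of equal $b_i$ and note that the partial sums at the ends of the blocks do not change. One would then check that the gap between the partial sums of $\mathbf{a}$ and of the sorted vector is almost concave on each block. His Lemma 2.3, proved by deriving a contradiction from a first negative term, would finish the argument.

The proof in Appendix A never forms the sorted vector, so it needs no blocks, no switches, and no lemma to pass from the ends of a block to its interior. Each inequality in (1) comes from a single inequality in (2), whose index is given explicitly by (3). Integrality is used once, in passing from $b_i>t$ to $b_i-1\ge t$. For these reasons, the extension to real $\mathbf{x}$ and the shorter list of conditions take no further work.

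## APPENDIX A: PROOF OF THEOREM 1

Let $S$ be a set of $k\ge1$ indices. Put $t=a_k$ and $p=\#\{i:b_i>t\}$. Because $\mathbf{b}$ is nonincreasing, and $t$ and the $b_i$ are integers,

$$x_i\ge b_i-1\ge t\quad\text{for }i\le p,\qquad x_i\le b_i\le t\quad\text{for }i>p.$$

A sum over a subset of given numbers is greatest when it includes every positive term and no negative term. Thus $\{1,\ldots,p\}$ is a maximizing set for the numbers $x_i-t$. Likewise, because $\mathbf{a}$ is nonincreasing, $\{1,\ldots,k\}$ is a maximizing set for the numbers $a_i-t$. With (2) as the middle step,

$$\sum_{i\in S}(x_i-t)\;\le\;\sum_{i=1}^{p}(x_i-t)\;\le\;\sum_{i=1}^{p}(a_i-t)\;\le\;\sum_{i=1}^{k}(a_i-t).$$

Adding $kt$ to both ends gives (1). The totals agree by hypothesis. ∎

## APPENDIX B: PROOF OF THEOREM 2

If (a) holds, then $b_i=\max_{j\ge i}x_j$ satisfies (b). Theorem 1 shows that (b) implies (c).

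Suppose that (a) fails, so that $x_j\ge x_i+2$ for some $i<j$. Form $\mathbf{y}$ from $\mathbf{x}$ by adding 1 at position $i$ and subtracting 1 at position $j$. Let $\mathbf{a}$ be $\mathbf{y}$ arranged in nonincreasing order. Neither step lowers an initial partial sum or changes the total, so (2) holds.

Put $t=x_j-1$ and $S=\{l:x_l>t\}$, a set that contains $j$. Because $x_i<y_i\le t$ and $y_j=t$,

$$\sum_{l=1}^{|S|}(a_l-t)\le\sum_{l=1}^m\max(y_l-t,0)=\sum_{l\in S}(x_l-t)-1.$$

Hence (1) fails for this $S$, and (c) fails. ∎
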